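# When Cycle Closure Determines an Unknown Preference Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference learning converts win probabilities into reward gaps through a link function. When ties are broken at random and their probability is an unknown function of the gap, the link is itself unknown, and comparison cycles must supply the missing information. Prior work treats parametric tie models or comparison designs that become dense. We characterize identification on arbitrary comparison graphs, for Gaussian reward configurations and links with bi-Lipschitz log-odds. The link is asymptotically identified up to scale exactly when the number of independent cycles, minus the largest number of opponents shared by two responses, tends to infinity. We also determine the exponent. Let $\kappa_j$ be the least cycle rank left by $j$ vertex mergers. When cycles of subpolynomial length span the cycle space, the remaining ambiguity is $\Omega^{-1+o(1)}$, where $\Omega=\prod_{j\ge1}(1+\kappa_j)^{1/(j(j+1))}$. In particular, comparing $t$ responses with two anchors never identifies the link, while $b\ge3$ anchors leave ambiguity $t^{-(b-2)/(b-1)+o(1)}$.

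## 1 Introduction

Direct preference optimization reads pairwise log-odds as reward differences (Rafailov et al., 2023). Anonymous (2026) shows that uniform tie-breaking generally invalidates this reading under the Davidson model, and proposes inverse-link closure to recover the source. A candidate tie strength converts each probability into a gap, and it is retained if the gaps sum to zero around every cycle. This procedure assumes that the tie mechanism is known up to one number.

We study what cycle closure recovers when the entire link is unknown. Each independent cycle gives one linear equation for the inverse link, so one might expect $k$ cycles to determine a Lipschitz link to accuracy $1/k$. This count can fail completely. Two responses with many common opponents create many cycles, but these cycles cannot detect a distortion whose period is the gap between the two responses. Several such pairs leave distortions that are nearly periodic with several periods at once. These designs occur in evaluations against fixed baselines (Lin et al., 2025).

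We prove that shared opponents are the only obstruction to identification, and we compute their cost. The results are:

(1) **Identification boundary.** One explicit graph quantity decides identification for every sequence of comparison graphs (Theorem 2).

(2) **Exact exponent.** A weighted geometric mean of quotient cycle ranks bounds the attainable accuracy on every graph. The bound is attained whenever short cycles span the cycle space (Theorem 3).

(3) **Consequences for learning and design.** The same quantity controls calibrated policy regret, and a linear program reaches it from finitely many labels (Sections 5 and 6).

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 states the main theorems. The appendices contain the full proofs.

## 2 Related Work

**Known and parametric links.** For a known link, estimation error on a general graph is governed by its Laplacian (Shah et al., 2016; Han et al., 2026; Yang & Ma, 2026). Anonymous (2026) characterizes the feasible Davidson tie strengths and proves generic local identification from one cycle. Its Theorem 8 shows that closure for all reward configurations forces a continuous logit to be linear. We take the closure formulation from that paper and ask how much of this rigidity holds for one configuration on one graph.

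**Unknown links.** Fitting an unknown transformation together with additive scores goes back to Kruskal (1965). Oliveira et al. (2018) estimate a polynomial inverse link for paired comparisons. On a sufficiently rich continuum of alternatives, choice probabilities determine utility up to an affine map (Debreu, 1958).

**Periodic ambiguity.** Periodic solutions of Abel's equation are a classical source of nonuniqueness in psychophysical scaling (Luce & Edwards, 1958). Incommensurable shifts restore uniqueness when whole response curves are observed (Levine, 1970). The qualitative contrast between two and three anchors comes from this literature. Related Diophantine effects govern boxcar deconvolution (Johnstone & Raimondo, 2004).

**Ordinal embedding.** An unknown increasing link preserves the order of the gaps. Arias-Castro (2017) proves recovery from such orders in complete, local, and landmark designs as the points become dense. Ellenberg & Jain (2019) obtain the optimal worst-case exponent for all triplet comparisons on a line. These bounds depend on the covering radius, which is at least of order $1/n$. They require no Lipschitz assumption and concern recovery of the points.

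**The remaining gap.** To our knowledge, earlier work gives neither a criterion for identifying an unknown link on a general graph nor the dependence of its accuracy on the graph. Our proofs use cycle packing (Erdős & Pósa, 1962) and a matrix Efron–Stein inequality (Paulin et al., 2016), both stated below.

## 3 Unknown Links and Comparison Graphs

### 3.1 From Unknown Ties to an Unknown Link

Let $G$ be a simple graph with $n$ responses, $m$ edges, and incidence matrix $B$. It may be disconnected, with different components representing different prompts. Rewards $r$ give gaps $d=Br$. The first endpoint of edge $e$ wins with probability $\sigma(h(d_e))$, where $\sigma$ is the logistic function.

Fix $\Lambda\ge1$. The link $h$ belongs to $\mathcal L_\Lambda$, the class of odd functions whose difference quotients lie in $[1/\Lambda,\Lambda]$. Every tie-broken Davidson link belongs to such a class. More generally, suppose that strict outcomes follow Bradley–Terry and that ties have probability $\theta(d)$. Uniform tie-breaking gives
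$$\tanh(h(d)/2)=(1-\theta(d))\tanh(d/2).$$
After rescaling rewards, every link in $\mathcal L_\Lambda$ has this form.

The true rewards are independent standard Gaussians, and $G$ is fixed before they are drawn. This law describes a typical configuration. The analyst treats rewards as free parameters, so competing reward vectors are unrestricted.

### 3.2 The Ambiguity Left by Closure

Write $\operatorname{dist}_T(f)=\inf_{\lambda\in\mathbb R}\|f-\lambda\,\mathrm{id}\|_{L^2[-T,T]}$.

**Definition 1 (Ambiguity).** A function $\psi:\mathbb R\to\mathbb R$ is *closed* if it is odd, 1-Lipschitz, and satisfies $\psi(Br)\in\operatorname{range}(B)$. The ambiguity is
$$A(G,r)=\sup\{\operatorname{dist}_1(\psi):\psi\text{ is closed}\}.$$

An analyst who uses the link $\tilde h$ assigns the gap $\varphi(d)=\tilde h^{-1}(h(d))$ to a new pair with true gap $d$. The ambiguity measures how far this assignment can be from a change of scale.

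**Proposition 1 (Identified links).** *Let $h\in\mathcal L_\Lambda$. Over all $\tilde h\in\mathcal L_{2\Lambda}$ and $\tilde r$ with $\tilde h(B\tilde r)=h(Br)$, the supremum of $\operatorname{dist}_1(\varphi)$ lies between $A/2$ and $2\Lambda^2A$.*

*Proof.* Since $\varphi(Br)=B\tilde r$, the function $\varphi/(2\Lambda^2)$ is closed. Conversely, let $\psi$ be closed with $\psi(Br)=Bs$. Take $\varphi=\mathrm{id}+\psi/2$, $\tilde h=h\circ\varphi^{-1}$, and $\tilde r=r+s/2$. ∎

### 3.3 Quotient Cycle Ranks

Let $k(G)=\dim\ker(B^\top)$ be the cycle rank. For a partition $\pi$ of the vertices, form $G/\pi$ by merging each block, deleting loops, and keeping one copy of each parallel edge. Merged vertices need not be adjacent. Define
$$\kappa_j=\min\{k(G/\pi):\pi\text{ has at least }n-j\text{ blocks}\},\qquad \kappa=\kappa_1.$$

Let $t_{\max}$ be the largest number of common neighbors of two distinct vertices. Counting the edges lost in one merger gives
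$$k(G)-t_{\max}\le\kappa\le k(G)-t_{\max}+1.\tag{1}$$

Finally, let $D\ge3$ be the least integer such that cycles of length at most $D$ span $\ker(B^\top)$. A breadth-first forest shows that $D$ is at most one more than twice the largest diameter of a component.

## 4 Identification from Cycles

Limits are taken along arbitrary sequences of graphs. A bound with $o(1)$ in its exponent holds with any fixed positive slack, with probability tending to one.

### 4.1 Exact Identification Boundary

**Theorem 2 (Identification boundary).** *The ambiguity tends to zero in probability if and only if*
$$\boxed{k(G)-t_{\max}\to\infty.}$$
*In that case $\kappa^{-1-o(1)}\le A\le\kappa^{-1/2+o(1)}$. Both exponents are attained.*

*Proof sketch.* A function with period $r_a-r_b$ treats $a$ and $b$ as one vertex, so it faces only $\kappa$ closure equations. This gives necessity. For sufficiency, there are either two pairs with many common neighbors or many well-spread closed trails. The first case supplies two incommensurable periods. The second supplies many weakly dependent tests of additivity. See Appendices B.1 and C.

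### 4.2 Exact Exponent

**Theorem 3 (Resolution of a comparison graph).** *Put*
$$\boxed{\Omega=\prod_{j\ge1}(1+\kappa_j)^{1/(j(j+1))}.}$$
*If $\kappa\to\infty$, then $A\ge\Omega^{-1-o(1)}$. If also $D=\kappa^{o(1)}$, then*
$$A=\Omega^{-1+o(1)}.$$

The weights $1/2,1/6,1/12,\ldots$ sum to one. The count of one equation per cycle is therefore correct in exponent when a bounded number of mergers cannot destroy most of the cycles.

*Proof sketch.* The first pair with many common neighbors reduces the problem to a circle. Suppose that $j-1$ further pairs give approximate periods with errors $1/\Omega_1,\ldots,1/\Omega_{j-1}$. The translations that change the function by about $\alpha$ or less then have measure about $\alpha^j\Omega_1\cdots\Omega_{j-1}$. A further $\kappa_j$ constraints resolve sets of measure $1/\kappa_j$. Hence
$$\Omega_j^{\,j}\approx\kappa_j\,\Omega_1\cdots\Omega_{j-1},$$
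and this recursion converges to $\Omega$. For the lower bound, we glue together the points where the distortion must take equal values. Balls in the resulting space obey the same recursion, which leaves room for an exactly closed distortion. See Appendices B.2 and C.

## 5 Consequences for Learning

### 5.1 Regret after Temperature Calibration

Consider a new prompt with two responses, a uniform reference policy, and a gap $d$ uniform on $[-1,1]$. At unit objective temperature, the inferred gaps have calibrated regret
$$\operatorname{Reg}(\varphi)=\inf_{\beta>0}\mathbb E_d\,D_{\rm KL}\big(\operatorname{Ber}(\sigma(\varphi(d)/\beta))\,\|\,\operatorname{Ber}(\sigma(d))\big).$$

**Corollary 4 (Calibrated regret).** *If $\kappa\to\infty$ and $D=\kappa^{o(1)}$, the largest regret among the links in Proposition 1 is $\Omega^{-2+o(1)}$.*

All these links fit the population probabilities exactly, so additional labels on the same edges cannot distinguish them.

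### 5.2 Recovery from Finite Data

Take $n_{\rm rep}$ independent labels per edge. Retain each $\tilde h\in\mathcal L_{2\Lambda}$ for which some rewards reproduce every empirical win rate within $\sqrt{(\log m)/n_{\rm rep}}$.

This extends the confidence set of Anonymous (2026, Equation 21). It is a linear feasibility problem in the rewards and in the values of $\tilde h^{-1}$ at the logits of the interval endpoints.

**Corollary 5 (Attainment).** *If $\kappa\to\infty$, $D=\kappa^{o(1)}$, and $n_{\rm rep}\ge\kappa^2\log m$, then with probability tending to one the true link is retained and every retained link satisfies $\operatorname{dist}_1(\varphi)\le\Omega^{-1+o(1)}$.*

Both corollaries are proved in Appendix D. We do not claim that this label budget is optimal.

## 6 Comparison Designs

Table 1 evaluates the theorems. In an anchor design, each of $t$ responses is compared with the same $b$ anchors, with $b$ fixed. Merging anchors gives $\kappa_j=(b-1-j)t+O(1)$ for $j\le b-2$ and $\kappa_j=0$ afterward. For a graph of maximum degree $o(k)$, every fixed $j$ has $\kappa_j=(1-o(1))k$.

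**Table 1: Ambiguity by design,** up to $o(1)$ in the exponent.

| Design | Ambiguity |
|---|---|
| Any forest, or two anchors | Does not vanish |
| Three anchors | $t^{-1/2}$ |
| $b\ge3$ anchors | $t^{-(b-2)/(b-1)}$ |
| $N$ prompts, each a triangle | $N^{-1}$ |
| Three anchors and $1\le N\le t$ separate triangles | $(tN)^{-1/2}$ |
| Maximum degree $o(k)$ and $D=k^{o(1)}$ | $k^{-1}$ |
| Complete graph | $n^{-2}$ |

The triangle and three-anchor designs attain the two exponents in Theorem 2.

## 7 Conclusion

Cycle closure identifies an unknown link exactly when the cycle rank diverges even after the most damaging merger of two responses. Further mergers determine the exponent. The analysis assumes Gaussian reward configurations and leaves subpolynomial factors unresolved. When the cycle space requires polynomially long cycles, the identification boundary and the lower bound still hold, but we do not determine the exact exponent.

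## A Preliminaries

Write $G/W$ for the simple quotient that merges the vertex set $W$. We use two elementary facts.

- **Merging.** Identifying two vertices while retaining loops and parallel edges raises the cycle rank by zero or one. Deleting an edge lowers it by zero or one.
- **Rounding.** Any $N$ homogeneous linear equations have a solution in $[-1,1]^M$ with at most $N$ coordinates different from $\pm1$. Any extreme point of the solution polytope has this property.

Put $\tau_j=1+\kappa_j$ and $\Omega_j=\tau_j^{1/j}\prod_{1\le i<j}\tau_i^{1/(i(i+1))}$. Induction and the monotonicity of $\tau_j$ give
$$\Omega_j^{\,j}=\tau_j\Omega_1\cdots\Omega_{j-1},\qquad \tau_1=\Omega_1\ge\Omega_2\ge\cdots,\qquad \Omega\le\Omega_j\le\tau_j^{1/j}\Omega.\tag{2}$$
Also $\Omega\ge\sqrt\kappa$, so factors $\kappa^{o(1)}$ and $\Omega^{o(1)}$ are interchangeable.

Fix an integer $J\ge2$ and $0<\eta<1/100$, and set $L=\kappa^\eta$. Constants $c,C>0$ may depend on $J$ and $\eta$. Except in Lemma 6, $\kappa$ is sufficiently large. The abbreviation w.h.p. means with probability tending to one as $\kappa\to\infty$.

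## B Lower Bounds

### B.1 One Exact Period

**Lemma 6.** *For every graph, $A\ge c\min(\delta,1)/(1+\kappa)$, where $c$ is absolute and either $\delta=2$ or $\delta=|r_a-r_b|$ for a pair determined by $G$.*

*Proof.* Let $\{a,b\}$ be a merger attaining $\kappa$. If no merger is needed, take $\delta=2$. An odd $\delta$-periodic function agrees on edges that become parallel and vanishes on an edge that becomes a loop. Thus $\kappa$ linear equations suffice for closure.

Divide $[0,\min(\delta/2,1)]$ into $2(\kappa+1)$ equal intervals. Place a tent of slope one on each, and extend the tents oddly and periodically. Apply rounding to the closure equations and to orthogonality to $\mathrm{id}$ in $L^2[-1,1]$. The resulting combination is closed, and at least half its coefficients are $\pm1$. Integrating its square gives the bound. ∎

Since $r_a-r_b\sim N(0,2)$, Lemma 6 and (1) prove necessity and the lower bound in Theorem 2.

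### B.2 The Lower Bound in Theorem 3

**Levels.** Choose a set $W$ of $2J$ vertices containing all nonsingleton blocks of a partition attaining $\kappa_J$. Then $k(G/W)\le\kappa_J+2J$.

Select pairs $\{a_i,b_i\}\subset W$, $0\le i\le2J-2$, that form a spanning tree on $W$. At each step, choose a pair with the most common neighbors among those not yet connected by selected pairs. Call these counts $t_0\ge t_1\ge\cdots$, and set $\delta_i=|r_{a_i}-r_{b_i}|$.

A partition with at most $l$ mergers separates one of the first $l+1$ pairs. At least $t_l-2l$ common neighbors of that pair remain singletons. Hence $\kappa_l\ge t_l-2l-1$.

For $1\le l\le J$, let $X_l$ consist of the vertices outside $W$ having two neighbors in $W$ that are not connected by the first $l$ pairs. Then
$$X_1\supseteq\cdots\supseteq X_J,\qquad |X_l|\le|W|^2t_l\le C\tau_l.$$
If $a,b\in W$ are neighbors of $x\notin W$, then $r_a-r_b=\sum_i n_i\delta_i$ with $n_i\in\{0,\pm1\}$. Unless $x\in X_l$, the coefficients with $i\ge l$ vanish.

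**The glued circle.** Condition on the rewards in $W$. W.h.p. $\delta_0\ge1/\log\kappa$. Work on $\mathbb T=\mathbb R/\delta_0\mathbb Z$, where a standard Gaussian has density at most $2\log\kappa$.

For each $x\in X_1$, call the set $\{r_x-r_a:a\in W,\ a\text{ adjacent to }x\}$ and its negative the two *gates* of $x$. A path may move along the circle at unit cost and jump within a gate at no cost. Let $\rho$ be the resulting shortest-path pseudometric. It is invariant under negation and no larger than circular distance. We need only consider paths that use each gate at most once.

**Balls are small.** Put $\alpha_l=1/(L\Omega_l)$ and $q=\lceil3/\eta\rceil$. We claim that w.h.p., for every $l\le J$, each path of length at most $\alpha_l$ uses gates of at most $q$ vertices of $X_l$.

Assume this for all $i<l$. Cutting a path of length at most $\alpha_l$ into pieces of length at most $\alpha_i$ shows that it makes at most $4q\Omega_i/\Omega_l$ jumps through gates of $X_i$. If it uses no gate of $X_l$, its displacement lies in
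$$S_l=\Big\{z+\sum_{1\le i<l}n_i\delta_i:\ |z|\le\alpha_l,\ n_i\in\mathbb Z,\ |n_i|\le4q\Omega_i/\Omega_l\Big\}.$$
By (2), this set has measure $|S_l|\le C/(L\tau_l)$.

Suppose a path of length at most $\alpha_l$ uses gates of distinct vertices $x_0,\ldots,x_q\in X_l$, taken to be the first $q+1$ to appear. For each $u\ge1$, consider the segment since the preceding jump through a gate of $X_l$. It gives
$$\pm(r_{x_u}-r_a)\pm(r_{x_v}-r_b)\in S_l$$
for some $v<u$, some $a,b\in W$, and some signs. Expose $r_{x_0},\ldots,r_{x_q}$ in order. A union bound over the tuples gives probability at most
$$(C\tau_l)^{q+1}\Big(\frac{C\log\kappa}{L\tau_l}\Big)^q=o(1).$$
This proves the claim.

A path of length at most $\alpha_J$ therefore has $|n_i|\le2q$ for $i\ge J$. Hence there is a set $S$, a union of boundedly many translates of $S_J$, such that
$$\rho(y,y')\le\alpha_J\ \Longrightarrow\ y'-y\in S,\qquad |S|\le C/(L\tau_J).\tag{3}$$

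**Separated cores.** By (3), the set $Y=\{y\in[0,1]:\rho(y,-y)>\alpha_J\}$ has measure at least $1/2$. Define
$$\bar\rho(y,y')=\min\{\rho(y,y'),\rho(y,-y')\},\qquad \gamma=\alpha_J/L.$$

We use ball growing (Awerbuch, 1985). While the remaining part $Y'$ of $Y$ has measure at least $1/4$, some interval of length at most $\gamma$ meets it in measure at least $\gamma/8$. Choose $y$ in that intersection and put
$$Y_u=\{y'\in Y':\bar\rho(y,y')\le2u\gamma\}.$$
Since $|Y_1|\ge\gamma/8$, some integer $1\le u\le C\log\kappa$ satisfies $|Y_{u+1}|\le2|Y_u|$. Declare $Y_u$ a *core* and remove $Y_{u+1}$.

This produces finitely many cores of total measure at least $1/8$, at mutual $\bar\rho$-distance at least $2\gamma$. Their radii are at most $\alpha_J/10$. By (3), each has measure at most $C\log\kappa/(L\tau_J)$.

For a core with center $y$, let $Z\subset\mathbb T$ consist of those core points and their negatives that lie within $\rho$-distance $\alpha_J/10$ of $y$. Since $y\in Y$, we have $\rho(Z,-Z)>2\gamma$. Define
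$$f_Z(z)=(\gamma-\rho(z,Z))_+-(\gamma-\rho(-z,Z))_+.$$
This function is odd, periodic, and constant on every gate. Its absolute value on the core is $\gamma$. All the bumps just defined are nonzero on disjoint sets, so every combination $\psi$ of the $f_Z$ with coefficients in $[-1,1]$ is 1-Lipschitz on $\mathbb R$.

**Exact closure.** Such a $\psi$ agrees on all edges from a given $x\notin W$ to $W$. This follows from the gates if $x\in X_1$ and from periodicity otherwise.

Require $\psi$ to vanish on edges inside $W$, to satisfy the cycle equations of $G/W$, and to be orthogonal to $\mathrm{id}$ in $L^2[-1,1]$. These are at most $C\tau_J$ equations, and they make $\psi$ closed. By rounding, the cores whose coefficient differs from $\pm1$ have total measure $O(\log\kappa/L)=o(1)$. Therefore
$$A\ge\gamma/3\ge\frac{1}{3L^2\tau_1^{1/J}\Omega}.$$
Taking $J$ large and $\eta$ small proves the lower bound. ∎

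## C Upper Bounds

Set $T=\sqrt{\log L}$ and $w=\lceil3L^{10}\rceil$. Write $X\lesssim Y$ if $X\le L^{C_J}Y$ for large $\kappa$, where the exponent $C_J$ depends only on $J$.

Call an odd 1-Lipschitz function $\psi$ *nearly closed* if some $s$ satisfies
$$|\psi(d_e)-(Bs)_e|\le L/\kappa\quad\text{whenever }|d_e|\le4T.$$
All events below are chosen without reference to $\psi$.

Let $j$ be the least index in $\{1,\ldots,J\}$ for which
$$\kappa_j\le2\kappa_w,\qquad\text{or}\qquad\kappa_j\le L^{30},\qquad\text{or}\qquad j=J.\tag{4}$$

### C.1 Shared Opponents Give Approximate Periods

**Lemma 7.** *If $j\ge2$, there are pairs $\{a_i,b_i\}$, $0\le i<j$, forming a forest, with the following property. Call their vertices hubs. Pair $i$ has at least $\tau_{\max(i,1)}/L^{21}$ common neighbors that are not hubs.*

*Proof.* Let $\pi$ attain $\kappa_w$. Its nonsingleton blocks contain at most $2w$ vertices. Suppose that $i$ pairs have been chosen within these blocks, and let $\pi_i$ be the partition they generate. By (4) and the merging fact, passing from $G/\pi_i$ to $G/\pi$ loses at least $\kappa_{\max(i,1)}/2$ edges.

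At most $4w^2$ lost edges lie among the nonsingleton blocks. Each other loss is accounted for by a common neighbor of a pair that is joined in $\pi$ and separated in $\pi_i$. Some such pair therefore has at least $\kappa_{\max(i,1)}/(8w^2)-1$ common neighbors. Choose it next. Since $\kappa_{\max(i,1)}>L^{30}$, discarding the at most $2J$ hubs leaves the stated count. ∎

**Lemma 8.** *Suppose $j\ge2$, and fix a deterministic $M\ge1$, which may depend on $G$. W.h.p. there are a period $\delta_0\in[1/\log\kappa,T/2]$ and a partition of $\mathbb R/\delta_0\mathbb Z$ into cells of measure at least $1/(LM)$, both determined by the hub rewards, such that the following holds. Every nearly closed $\psi$ satisfies*
$$\sup_{[-T,T]}|\psi-\lambda\,\mathrm{id}-g|\lesssim1/\kappa\tag{5}$$
*for some $\lambda$ and some odd, 2-Lipschitz, $\delta_0$-periodic $g$. On each cell, $g$ oscillates by $\lesssim(M\Omega_1\cdots\Omega_{j-1})^{-1/j}$.*

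*Proof.* Put $\delta_i=r_{b_i}-r_{a_i}$, ordering the first pair so that $\delta_0>0$. W.h.p. all hub rewards lie in $[-T/4,T/4]$ and $\delta_0\ge1/\log\kappa$. We work on this event.

*The first period.* The Gaussian density on $[-3T,3T]$ is at least $L^{-5}$. Thus w.h.p. the common neighbors of the first pair have a reward in every subinterval of length $L^{27}/\kappa$. For such a neighbor $x$, near closure gives
$$\psi(y+\delta_0)-\psi(y)=s_{b_0}-s_{a_0}+O(L/\kappa),\qquad y=r_x-r_{b_0}.$$
The left side therefore oscillates by $\lesssim1/\kappa$ on $[-2T,2T]$.

Set $\lambda=2\psi(\delta_0/2)/\delta_0$, and extend $\psi-\lambda\,\mathrm{id}$ periodically from $[-\delta_0/2,\delta_0/2]$ to obtain $g$. Summing at most $T\log\kappa+1$ increments proves (5).

*From periods to cells.* Fix $1\le i\le j$ and assume
$$\|g(\cdot+\delta_l)-g\|_\infty\lesssim1/\Omega_l\qquad(1\le l<i).\tag{6}$$
Take a deterministic $M'\ge1$, with $M'\ge L$ if $i=1$. Put $\alpha=(M'\Omega_1\cdots\Omega_{i-1})^{-1/i}$, which is less than $\delta_0$. Let $S$ be the union of the arcs
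$$[0,\alpha]+\sum_{1\le l<i}n_l\delta_l,\qquad n_l\in\mathbb Z\cap[0,\alpha\Omega_l].$$
The number $N$ of arcs satisfies $N\alpha\ge1/M'$. By (6), translation by an element of $S$ changes $g$ by $\lesssim\alpha$.

Because the pairs form a forest, each nonzero integer combination $\sum_l n_l(r_{b_l}-r_{a_l})$ is Gaussian with standard deviation at least $c\|n\|_\infty$. Two arcs with different indices meet only if such a combination, with $|n_0|\le\kappa^2$, has absolute value at most $\alpha$. Summing over $n_0$ bounds this probability by $C\alpha\log\kappa$. By Markov's inequality, w.h.p. at most $N^2\alpha\log^2\kappa$ ordered pairs of different arcs meet. Cauchy–Schwarz gives
$$|S|\ge\frac{(N\alpha)^2}{N\alpha+N^2\alpha^2\log^2\kappa}\ge\frac1{M'+\log^2\kappa}\ge\frac1{LM'}.$$

Following the covering argument of Ruzsa (1999), choose a maximal disjoint family of translates $z+S$. The sets $z+S-S$ cover the circle. We can thus partition it into cells, each containing one $z+S$ and contained in the corresponding $z+S-S$. Every translate of $g$ oscillates by $\lesssim\alpha$ on each cell.

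*The next period.* If $i<j$, use $M'=\tau_i/L^{25}$, so that $\alpha\lesssim1/\Omega_i$ by (2). Given the hub rewards, a common neighbor $x$ of pair $i$ has $|r_x|\le T/4$ and $r_x-r_{b_i}$ in a prescribed cell with probability at least $L^{-2}/M'$. By Lemma 7, the expected number of such neighbors is at least $L^2$. W.h.p. every cell contains one.

Near closure and (5) now show that $g(\cdot+\delta_i)-g$ is within $\lesssim1/\Omega_i$ of a constant everywhere. Its mean on the circle is zero, so (6) holds for $l=i$. Induction reaches $i=j$, where we take $M'=M$. ∎

### C.2 Finding Well-Spread Trails

A closed trail is a closed walk without repeated edges. We use the theorem of Erdős & Pósa (1962) in this form: a graph of cycle rank $k\ge2$ contains at least $ck/\log k$ edge-disjoint cycles, with $c$ absolute.

**Lemma 9.** *Suppose $L^{30}<\kappa_j\le2\kappa_w$. Put $K=\lfloor\kappa_j/4\rfloor$ and $\Delta=\lceil K/L^{10}\rceil$. There are a vertex set $U$ and between $cK/\log K$ and $K$ edge-disjoint closed trails, depending only on $G$, such that:*

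*(a) Each trail has length at most $CD\log K$ and maximum degree at most four.*

*(b) Each trail has at most two vertices in $U$ and has an edge disjoint from $U$.*

*(c) Each vertex outside $U$ lies on at most $16\Delta$ trails.*

*(d) All but $C\log K$ vertices of each trail are private, meaning that they lie on no other trail.*

*Proof.* We build a subgraph $\Gamma$ in $K$ rounds, starting with no edges. At each stage, let $W$ be its set of vertices of degree at least $\Delta$. We maintain that $k(\Gamma)$ is at most the number of completed rounds and that $\Gamma$ has no vertex of degree one. Summing over nonisolated vertices gives
$$\sum_v(\deg_\Gamma v-2)\le2K.\tag{7}$$
Consequently $|W|\le w$ and $k(\Gamma/W)\le K+w$.

The image of the cycle space of $G$ in that of $G/W$ has codimension at most $w$. Hence the cycles of $G/W$ of length at most $D$ span a space of dimension at least $\kappa_w-w>K+w$. One of them is not contained in $\Gamma/W$.

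Choose a minimal set of its edges whose addition increases $k(\Gamma/W)$, and add one preimage of each to $\Gamma$. By minimality, the quotient rank increases by exactly one, and all new edges lie on one quotient cycle. Thus no vertex of degree one appears, and vertices outside $W$ gain at most two edges. An edge that closes a cycle in $\Gamma$ also closes one in the quotient, so $k(\Gamma)$ increases by at most one. The invariants are preserved.

After $K$ rounds, $\Gamma$ has at most $KD$ edges. Its quotient by $W$, with loops and parallel edges retained, has gained at least one unit of rank per round. Hence $k(\Gamma)\ge K-w$.

Let $U=\{v:\deg_\Gamma v\ge16\Delta\}$. By (7), $|U|\le K/(7\Delta)\le w$. At each $u\in U$, delete the edges added in rounds that began with $u\notin W$. There are at most $\Delta+1$ of these per vertex, so at most $K/4$ edges are deleted.

No remaining edge lies inside $U$, and no other vertex has two remaining edges to $U$. Otherwise some round would have added a loop or a parallel edge to its quotient. Identifying $U$ now gives a simple graph of cycle rank at least $K/2$.

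Take $cK/\log K$ edge-disjoint cycles in this graph. Their total length is at most $KD$. By (7), they make $O(K)$ visits in total to vertices of $\Gamma$-degree at least three. At least half of them therefore have length $O(D\log K)$ and make $O(\log K)$ such visits. Each has length at least three, so it has an edge avoiding the merged vertex.

Each of these cycles lifts to a cycle of $G$ or to a path with two distinct ends in $U$. Pair paths with the same ends to form closed trails, discarding at most $w^2=o(K/\log K)$ paths. Vertices of $\Gamma$-degree two are private. Properties (a)–(d) follow. ∎

For an odd function $f$ and an oriented closed trail $\mathcal C$, write
$$R_{\mathcal C}(f)=\sum_{(u,v)\in\mathcal C}f(r_u-r_v).$$
This residual vanishes on linear functions and on closed functions.

### C.3 Short Trails

The first lemma uses the standard compactness argument for additive models (see Breiman & Friedman, 1985).

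**Lemma 10.** *Let $P_T=\{(x,y):|x|,|y|\le3T/4,\ |x-y|\le T\}$. For square-integrable $f,f_1,f_2$ with $f$ odd,*
$$\iint_{P_T}\big(f(x-y)+f_1(x)+f_2(y)\big)^2\,dx\,dy\ge cT\operatorname{dist}_T(f)^2.$$

*Proof.* By scaling, take $T=1$. Under the uniform law on $P_1$, each of $x$, $y$, and $x-y$ has a density bounded above and below on its range. Each pair has a bounded joint density.

Let $\mathcal S$ map $(f,f_1,f_2)$, in the direct sum of the three marginal $L^2$ spaces, to $f(x-y)+f_1(x)+f_2(y)$. Then $\mathcal S^*\mathcal S$ is the identity plus a Hilbert–Schmidt operator. Thus $\mathcal S$ is bounded below on the orthogonal complement of its kernel. Applying $\partial_x\partial_y$ in distributions shows that $f$ is affine for every element of the kernel. The best affine approximation to an odd function is linear. ∎

We also use Paulin et al. (2016, Theorem 4.2). Let $H$ be a bounded symmetric-matrix function of independent variables, and let $H^{(v)}$ result from resampling variable $v$. Put
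$$V=\tfrac12\sum_v\mathbb E'(H-H^{(v)})^2,$$
where $\mathbb E'$ averages over the resampled variable. For every integer $p\ge1$, in Schatten norms,
$$\big(\mathbb E\|H-\mathbb EH\|_{2p}^{2p}\big)^{1/(2p)}\le\sqrt{2(2p-1)}\,\big(\mathbb E\|V\|_p^p\big)^{1/(2p)}.\tag{8}$$

**Lemma 11.** *Take at least $cK/\log K$ of the trails in Lemma 9, all of length at most $\ell=\kappa^{o(1)}$. Partition $[0,T]$ into cells with measures in $[1/\Delta,2/\Delta]$, depending only on the rewards of at most $2J$ fixed hubs. Let $I_{\mathcal C}$ indicate that all gaps of $\mathcal C$ lie in $[-T,T]$. W.h.p. every odd $f$ that is constant on the cells satisfies*
$$\operatorname{dist}_T(f)^2\le\frac{2L}{K}\sum_{\mathcal C}I_{\mathcal C}R_{\mathcal C}(f)^2+2L^{-7}\|f\|^2,\tag{9}$$
*where $\|\cdot\|$ is the norm of $L^2[-T,T]$.*

*Proof.* Discard the $O(\Delta)=o(K/\log K)$ trails that contain a hub outside $U$. On the step functions, define the quadratic forms
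$$Q=\sum_{\mathcal C}I_{\mathcal C}R_{\mathcal C}^2,\qquad Q_v=\sum_{\mathcal C\ni v}I_{\mathcal C}R_{\mathcal C}^2\quad(v\notin U).$$
We regard them as matrices, of dimension at most $T\Delta\le\kappa$. Let $\bar Q$ be the conditional mean of $Q$ given the rewards of $U$ and of the hubs.

*The mean is large.* By (b) and Markov's inequality, w.h.p. at least half the trails have all their $U$-rewards in $[-T/4,T/4]$. Fix such a trail and an edge $xy$ of it disjoint from $U$.

Since $\ell e^{-T^2/32}=o(1)$, all rewards on the trail other than $r_x,r_y$ lie in $[-T/4,T/4]$ with conditional probability at least $1/2$. Then $I_{\mathcal C}=1$ for $(r_x,r_y)\in P_T$, where the Gaussian density is at least $cL^{-9/16}$. With the other rewards fixed, the residual has the form in Lemma 10. Summing over trails gives
$$\bar Q(f)\ge(K/L)\operatorname{dist}_T(f)^2.\tag{10}$$

*Each vertex has little influence.* The trails through $v\notin U$ have at most $16\Delta\ell$ edges. Put $q=\lfloor L^{1/4}\rfloor$. If more than $q^2$ of their absolute gaps lie in one cell, these edges contain a forest with $q$ edges.

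Delete at most $2J$ edges from this forest so that each component contains at most one hub. Expose the rewards outward from a root in each component, using the hub as root when there is one. Each edge falls in the cell with conditional probability at most $2/\Delta$. The probability that such a forest exists is at most
$$\frac{(16\Delta\ell)^q}{q!}\Big(\frac2\Delta\Big)^{q-2J}\le e^{-q}.$$

After a union bound over vertices and cells, the exceptional event has probability at most $e^{-q/2}$. W.h.p. its probability given the rewards of $U$ and the hubs is at most $e^{-q/4}$. Outside this event, edge-disjointness and Cauchy–Schwarz give
$$Q_v(f)\le\ell q^2\Delta\|f\|^2\le L\Delta\|f\|^2.$$

*Concentration.* Work conditionally on the rewards of $U$ and the hubs. Multiply $Q$ and $Q_v$ on both sides by $(\bar Q+L^2\Delta I)^{-1/2}$ to obtain $H$ and $H_v$. Then $\mathbb EH\preceq I$, and $H_v^2\preceq H_v/L$ outside the exceptional event.

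Take $p=\lceil\log\kappa\rceil$ and write $[X]=(\mathbb E\|X\|_{\rm op}^{2p})^{1/(2p)}$. Let $\mathbb E_v$ integrate out $r_v$. The variance proxy satisfies $V\preceq\sum_v(H_v^2+\mathbb E_vH_v^2)$. All these matrices are bounded by a power of $\kappa$, so the exceptional event contributes at most $1/\kappa$ to $[V]$. Thus
$$[V]\le L^{-1}\Big[\sum_vH_v+\sum_v\mathbb E_vH_v\Big]+1/\kappa.$$

The first sum is at most $\ell H$ in the semidefinite order. For the second, select each variable independently with probability $1/\ell$, and integrate the selected variables out of $H$. A prescribed variable of a trail is its only selected variable with probability at least $1/(e\ell)$. Averaging over selections therefore gives a matrix that dominates $(e\ell)^{-1}\sum_v\mathbb E_vH_v$. By Jensen's inequality, $[\sum_v\mathbb E_vH_v]\le e\ell[H]$.

With $z=[H-\mathbb EH]$, inequality (8) now yields
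$$z^2\le Cp\big(\ell(1+z)/L+1/\kappa\big).$$
Hence $z=o(1)$, and w.h.p. $H\succeq\mathbb EH-I/2$. Equivalently, $\bar Q\preceq2Q+L^2\Delta I$. Combining this with (10) proves (9). ∎

### C.4 Trails of Arbitrary Length

**Lemma 12.** *Suppose that $N\ge cK/\log K$ of the trails in Lemma 9 each have an edge with two private endpoints. Then w.h.p. $A\lesssim K^{-1/2}$.*

*Proof.* Let $\mu$ be the $N(0,2)$ density. Put
$$u(x)=(1+x^2)^{-1},\qquad\tilde\mu=\mu+u^2/N,\qquad\xi=\sqrt N/L^2.$$
Consider the Hilbert space of odd, locally absolutely continuous functions with norm
$$\|f\|_{\mathcal H}^2=\xi\int f^2\tilde\mu+\xi^{-1}\int (f')^2u.$$

The product $\tilde\mu u$ decreases on $[0,\infty)$. Since $f(x)^2\le2\int_0^{|x|}|ff'|$, the evaluation functional $\mathrm{ev}_x$ satisfies $\|\mathrm{ev}_x\|^2\le(\tilde\mu(x)u(x))^{-1/2}$. Hence
$$\mathbb E\|\mathrm{ev}_{d_e}\|^4\le\int\frac{\mu}{\tilde\mu u}\le C(\log N)^{3/2}.$$

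Each $\mathrm{ev}_{d_e}$ has mean zero by oddness. A trail splits into at most seven matchings, and the gaps within a matching are independent. Expanding fourth moments gives $\mathbb E\|R_{\mathcal C}\|^4\le C|\mathcal C|^2(\log N)^{3/2}$.

Let $Q=N^{-1}\sum_{\mathcal C}R_{\mathcal C}^2/|\mathcal C|$, and let $\bar Q$ be its mean given the nonprivate rewards. The summands are conditionally independent, so
$$\mathbb E\|Q-\bar Q\|_{\rm HS}^2\le C(\log N)^{3/2}/N.$$
W.h.p. this norm is at most $L/\sqrt N$.

Let $\psi$ be closed, and let $f$ be $\psi$ minus its best linear approximation in $L^2(\mu)$. Then $f$ is 2-Lipschitz and $Q(f)=0$. Its normalized Hermite coefficients $f_i$ vanish for $i<3$. For an edge $xy$, the component of $f(r_x-r_y)$ orthogonal to all functions of a single reward has variance
$$\sum_i(1-2^{1-i})f_i^2\ge\tfrac34\|f\|_\mu^2.$$

For edges with two private endpoints, these components are conditionally orthogonal to each other and to the rest of the residual. By (a) and (d), each trail has at least $c|\mathcal C|/\log K$ such edges. Therefore
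$$\frac{c\|f\|_\mu^2}{\log K}\le\bar Q(f)\le\frac L{\sqrt N}\Big(\xi\|f\|_\mu^2+\frac{C\xi}N+\frac C\xi\Big).$$
The first term on the right is $\|f\|_\mu^2/L$ and can be absorbed. Thus $\|f\|_\mu^2\lesssim1/N$. Since $\mu$ is bounded below on $[-1,1]$, the result follows. ∎

### C.5 Completing Theorems 2 and 3

Let $\psi$ be nearly closed. There are two cases in (4).

**Case 1: $\kappa_j\le L^{30}$ or $j=J$.** Here $j\ge2$. Lemma 8 with $M=1$ gives $\lesssim1$ cells. The range of $g$ is an interval containing zero, and it is covered by the images of these cells. By (2) and (5),
$$\operatorname{dist}_1(\psi)\lesssim(\Omega_1\cdots\Omega_{j-1})^{-1/j}=\tau_j^{1/j}/\Omega_j\lesssim\kappa^{1/J}/\Omega.\tag{11}$$

**Case 2: $j<J$ and $L^{30}<\kappa_j\le2\kappa_w$.** Take the trails of Lemma 9, and suppose that at least half have length $\kappa^{o(1)}$.

If $j=1$, subtract from $\psi$ its best linear approximation on $[-T,T]$, call the result $g$, and use intervals as cells.

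If $j\ge2$, apply Lemma 8 with $M=\Delta/L$. Pull its cells back to $[0,T]$, and subdivide them into sets with measures in $[1/\Delta,2/\Delta]$. Comparing values one period apart gives $\|g-\lambda'\,\mathrm{id}\|\ge|\lambda'|\delta_0/2$ for every $\lambda'$.

In both situations, $\|g\|\le L\operatorname{dist}_T(g)$. There is also an odd step function $f$ within $\zeta\lesssim1/\Omega_j$ of both $g$ and $\psi-\lambda\,\mathrm{id}$, uniformly on $[-T,T]$. It follows that
$$\|f\|\le L\operatorname{dist}_T(f)+L^2\zeta,\qquad I_{\mathcal C}|R_{\mathcal C}(f)|\le\ell(\zeta+L/\kappa).$$
Substitute these bounds into (9) and absorb the term $4L^{-5}\operatorname{dist}_T(f)^2$. This gives
$$\operatorname{dist}_1(\psi)\lesssim1/\Omega_j\le1/\Omega.\tag{12}$$

*Proof of the upper bound in Theorem 3.* If $D=\kappa^{o(1)}$, all trails in Lemma 9 have length $\kappa^{o(1)}$. Thus (11) or (12) applies. Choose $J$ large and then $\eta$ small. ∎

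*Proof of the upper bound in Theorem 2.* Take $J=2$. In Case 1, the first bound in (11) is $\tau_1^{-1/2}$. In Case 2, $j=1$ and $K=\lfloor\kappa/4\rfloor$. If half the trails have an edge with two private endpoints, apply Lemma 12. Otherwise half have length $O(\log\kappa)$ by (a) and (d), so (12) applies. In every case $A\lesssim\kappa^{-1/2}$, and $\eta$ is arbitrary. Together with (1), this proves sufficiency. ∎

## D Proofs of the Consequences

*Proof of Corollary 4.* The difference quotients of $\varphi$ lie between $1/(2\Lambda^2)$ and $2\Lambda^2$. For $\beta<1/(2\Lambda^2)$, every fitted gap exceeds the true gap in magnitude, so increasing $\beta$ improves both the divergence and the squared error. On the remaining range of $\beta$, the logits are uniformly bounded. The divergence is then comparable to the squared logit error, with constants depending on $\Lambda$. In $L^2[-1,1]$,
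$$\inf_{\beta>0}\|\varphi/\beta-\mathrm{id}\|^2=\operatorname{dist}_1(\varphi)^2\,\|\mathrm{id}\|^2/\|\varphi\|^2.$$
Hence $\operatorname{Reg}(\varphi)$ is comparable to $\operatorname{dist}_1(\varphi)^2$. Apply Proposition 1 and Theorem 3. ∎

*Proof of Corollary 5.* By Hoeffding's inequality, all edge intervals contain their true probabilities with probability at least $1-2/m$. On this event, a retained model matches every true probability within $2/\kappa$.

If $|d_e|\le4T$, the true logit has magnitude at most $4\Lambda T$. The logit error is then $O(e^{4\Lambda T}/\kappa)=o(L/\kappa)$. Thus $\varphi/(2\Lambda^2)$ is nearly closed, and (11)–(12) apply. ∎
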